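# On the Range of Efficiency of the Poisson-weights Entropy Estimator for Non-negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a non-negative random variable $X$ with density $f$ can be estimated by averaging the negative logarithm of the Poisson-weights density estimator over the sample. We study when this estimator equals $-n^{-1}\sum\log f(X_i)+o(n^{-1/2})$ almost surely. We assume that $X$ and $f(X)$ have moments of some positive order and that the smoothing parameter lies in $[1,n^{2-\epsilon}]$. The representation then holds if and only if the bias is $o(n^{-1/2})$. For a smoothing parameter $cn^h$, we determine the admissible $h$, apart from two end points and at most one further value, from a smoothness index of $\sqrt f$ and a tail index. A data-based choice works whenever this open range is non-empty. Over classes defined by the two indices, the estimator, jackknifed if necessary, is efficient on one side of an explicit curve. On the other side, for sufficiently large classes, no estimator is uniformly root-$n$ consistent.

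**Keywords:** entropy estimator, Poisson weights, almost sure representation, asymptotic efficiency, modulus of smoothness.

## 1 Introduction

Suppose that $X,X_1,X_2,\dots$ are independent non-negative random variables with density $f$. Their entropy, in the sense of Shannon (1948), is

$$H_f=-\int_0^\infty f(x)\log f(x)\,dx. \tag{1.1}$$

The benchmark for estimating $H_f$ is the unobservable average $H_n^*=-n^{-1}\sum_{i\le n}\log f(X_i)$, whose variance is the efficiency bound (Levit 1978). An estimator $\hat H_n$ inherits the limit law and the law of the iterated logarithm of $H_n^*$ if

$$\hat H_n=H_n^*+o(n^{-1/2})\quad\text{a.s.} \tag{1.2}$$

Chaubey and Vu (2020) replaced $f$ in $H_n^*$ by the Poisson-weights density estimator with smoothing parameter $k$ (Gawronski and Stadtmüller 1980; Chaubey and Sen 1996). Their Theorem 2.1 asserts (1.2) when $k=o(n^h)$ for some $h\in(1/2,1)$. Among other conditions, it requires that $f$ be twice differentiable, $\mathbb E[X^{-2}]<\infty$ and $\int f''/f<\infty$. That statement needs repair (see Remark 2.1), and we do not use it.

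Several related results concern other estimators. Hall and Morton (1993) showed, for densities with tails of a prescribed form, that root-$n$ consistency of histogram and kernel estimators depends on both tails and smoothness. Eggermont and LaRiccia (1999) obtained a representation of the type (1.2) for a kernel plug-in estimator of a smooth density. The most general efficiency theorems known to us are those of Berrett *et al.* (2019) and Berrett and Samworth (2023) for nearest neighbour estimators. In one dimension they give sufficient conditions that include boundedness of $f$ and local Hölder smoothness of order above $1/2$. Han *et al.* (2020) found minimax rates over Lipschitz balls.

Our aim is to find conditions for the Poisson-weights estimator that are necessary as well as sufficient. We assume only that $X$ and $f(X)$ have moments of some positive order. Let $s_f$ and $\gamma_f$ be the smoothness and tail indices defined in (2.5), and let $k\sim cn^h$ with $0<h<2$. We prove that (1.2) holds if

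$$\frac1{2s_f}<h<2-\frac1{\min(\gamma_f,1)}.$$

If either inequality is strictly reversed, the estimator is not even root-$n$ consistent, except possibly for one value of $h$. The positive result covers some unbounded densities and some with infinite mean, which the nearest neighbour theorems above exclude. After a logarithmic transformation it also covers every density on the half-line in the efficiency theorem of Berrett *et al.* (2019).

Section 2 contains these theorems, a data-based choice of $k$, a jackknife extension and a lower bound for arbitrary estimators. Section 3 compares them with earlier results and applies them to standard densities.

## 2 The Poisson-weights Entropy Estimator for Non-negative Support

Let $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For real $k\ge1$, the density estimator is

$$\hat f_n^{Pois}(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,y)=k\,\pi_{\lfloor ky\rfloor}(kx). \tag{2.1}$$

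The kernel $K$ integrates to one in each variable. The entropy estimator, its remainder and its bias are

$$\hat H_{n,k}=-\frac1n\sum_{i=1}^n\log\hat f_n^{Pois}(X_i),\qquad R_{n,k}=\hat H_{n,k}-H_n^*,\qquad b_{n,k}=\mathbb E R_{n,k}. \tag{2.2}$$

We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$, $|\cdot|_f$ for that of $L^2(f\,dx)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. With $f_k(x)=\mathbb EK(x,X)$, put

$$D_k=\int f\log\frac f{f_k},\qquad d_k=\big\|\sqrt f-\sqrt{f_k}\big\|,\qquad U(t)=\mathbb E\log\Big(1+\frac t{\sqrt Xf(X)}\Big), \tag{2.3}$$

and $U_{n,k}=U(\sqrt k/n)$. Smoothness is measured by the modulus of Ditzian and Totik (1987),

$$\omega(\phi,t)^2=\sup_{0<u\le t}\int_{u^2}^\infty\big\{\phi(x+u\sqrt x)-2\phi(x)+\phi(x-u\sqrt x)\big\}^2dx. \tag{2.4}$$

The two indices of $f$ are

$$s_f=\sup\{s\in[0,2]:\omega(\sqrt f,t)=O(t^s)\text{ as }t\to0\},\qquad \gamma_f=\sup\{\gamma\ge0:\mathbb E(\sqrt Xf(X))^{-\gamma}<\infty\}. \tag{2.5}$$

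We use the following inequality of Pinelis (1994, Theorem 4.1). For martingale differences $\Delta_i$ in a separable Hilbert space and $q\ge2$,

$$\Big\|\,\big|\textstyle\sum_i\Delta_i\big|\,\Big\|_q\le C\sqrt q\,\Big\|\big(\sum_i\mathbb E[|\Delta_i|^2\mid\mathcal F_{i-1}]\big)^{1/2}\Big\|_q+Cq\,\big\|\max_i|\Delta_i|\big\|_q, \tag{2.6}$$

where $C$ is absolute. Throughout, $c$ and $C$ are positive constants that may change from line to line.

Our first theorem involves no smoothness.

**Theorem 2.1.** *Suppose that, for some $\delta>0$ and $B<\infty$,*

- $\mathbb E[X^\delta]\le B$,
- $\mathbb E[f(X)^\delta]\le B$.

*Then, for $n\ge8$ and $1\le k\le n^2$, with constants depending only on $\delta$ and $B$,*

$$d_k^2\le D_k\le Cd_k^2\log(4/d_k^2), \tag{2.7}$$

$$\tfrac13d_k^2-CU_{n,k}\le b_{n,k}\le CD_k-cU_{n,k}+C/n, \tag{2.8}$$

$$\|R_{n,k}-b_{n,k}\|_{\log n}\le C(\log n)^6\sqrt{(D_k+U_{n,k})/n}. \tag{2.9}$$

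*If $1\le k_n\le n^{2-\epsilon}$ for some $\epsilon>0$, the following are equivalent:*

1. $b_{n,k_n}=o(n^{-1/2})$;
2. $\hat H_{n,k_n}$ *satisfies (1.2)*;
3. $n\,\mathbb ER_{n,k_n}^2\to0$;
4. $\sqrt n(\hat H_{n,k_n}-H_f)\xrightarrow{D}\mathcal N(0,\mathrm{Var}[\log f(X)])$.

*Proof.* Stirling's formula and the bounds $(\sqrt j-\sqrt\lambda)^2\le\lambda-j+j\log(j/\lambda)\le(j-\lambda)^2/\lambda$ give

$$c\,e^{-(j-\lambda)^2/\lambda}\le\sqrt{1+j}\,\pi_j(\lambda)\le Ce^{-(\sqrt j-\sqrt\lambda)^2}.$$

Since $\lfloor\lambda\rfloor$ is a mode of the Poisson law,

$$K(x,y)\le m(x):=K(x,x)\le k,\qquad m(x)\asymp k(1+kx)^{-1/2}.$$

Also $K(x,z)\ge c/|J_l|$ when $x$ and $z$ lie in the same interval $J_l=[l^2/k,(l+1)^2/k)$. We now use the covering argument familiar from kernel regression (Devroye and Wagner 1980). For every finite non-zero measure $\nu$ and every $y$, with $j=\lfloor ky\rfloor$,

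$$\int\frac{K(x,y)\,\nu(dx)}{\int K(x,z)\,\nu(dz)}\le C\sum_l|J_l|\sup_{x\in J_l}K(x,y)\le C\sum_l\frac{l+1}{\sqrt{1+j}}e^{-(|l-\sqrt j|-1)_+^2}\le C. \tag{2.10}$$

Define

$$\ell=\log\frac f{f_k},\qquad\eta=e^{-\ell}-1+\ell,\qquad\tau=\frac m{nf_k},\qquad\tau_0=\frac{\sqrt{k/x}}{nf},\qquad V=\mathbb E\log(1+\tau).$$

Inside expectations such functions are evaluated at $X$. Thus $\eta\ge0$, $\mathbb E\eta\le D_k$ and $U_{n,k}=\mathbb E\log(1+\tau_0)$. Since $f_k\le m$, we have $V\ge1/(2n)$.

If $f_k<e^{-2u}$ somewhere on $J_l$, then $P(X\in J_l)\le Ce^{-2u}|J_l|$. For $u\ge0$, the intervals meeting $[0,e^u]$ have total length at most $4e^u$. Hence

$$P(f_k(X)<e^{-2u})\le Be^{-\delta u}+Ce^{-u}.$$

The same bound clearly holds for $f(X)$. Moreover $P(f(X)>e^u)\le Be^{-\delta u}$ and $P(\ell(X)<-u)\le e^{-u}$. Therefore $|\log f(X)|$, $\log^-f_k(X)$ and $|\ell(X)|$ have tails bounded by $Ce^{-cu}$.

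The first inequality in (2.7) is standard. For the second we truncate, as in Wong and Shen (1995). If $u\ge1$, then $f\ell-f+f_k\le Cu(\sqrt f-\sqrt{f_k})^2$ on $\{\ell\le u\}$. So $D_k\le Cud_k^2+Ce^{-cu}$, and we take $u=C\log(4/d_k^2)$.

Considering $|\ell|\le1$ and $|\ell|>1$ separately shows that

$$\log(1+ze^{\pm\ell})\le e\log(1+z)+C\eta,\qquad z\ge0. \tag{2.11}$$

We have $\tau\le C\tau_0e^\ell$, and $\tau_0\le C\tau e^{-\ell}$ for $x\ge1/k$. Also $\mathbb E[\tau_0;X<1/k]\le2/n$. Consequently

$$\varepsilon:=D_k+V\asymp D_k+U_{n,k}. \tag{2.12}$$

**Analysis of the bias.** We have $b_{n,k}=D_k-\mathbb E\beta_n(X)$, where

$$\beta_n(x)=\mathbb E\log\frac{m(x)+\sum_{i=2}^nK(x,X_i)}{nf_k(x)}.$$

We claim that

$$c\log(1+\tau)-2/n\le\beta_n\le\log(1+\tau). \tag{2.13}$$

The upper bound follows from Jensen's inequality. For the lower bound, let $S=\sum_{i=2}^nK(x,X_i)/m(x)$, and let $N$ be Poisson with mean $\mu=\mathbb ES\le1/\tau$. The summands of $S$ lie in $[0,1]$, so $\mathbb Ee^{-uS}\le\mathbb Ee^{-uN}$ for $u>0$. Since $\log z=\int_0^\infty(e^{-u}-e^{-uz})\,du/u$, it follows that $\beta_n\ge\Psi(\mu)+\log(1-1/n)$, where

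$$\Psi(\mu)=\mathbb E\log\frac{1+N}\mu=\frac1\mu\mathbb E\Big[N\log\frac N\mu-N+\mu\Big].$$

The function $\Psi$ is continuous, positive and at least $\log(1/\mu)$. By the central limit theorem and Fatou's lemma, $\liminf_{\mu\to\infty}\mu\Psi(\mu)\ge1/2$. Thus $\Psi(\mu)\ge c\log(1+1/\mu)$, which proves (2.13).

Hence $D_k-V\le b_{n,k}\le D_k-cV+2/n$, and (2.12) gives the upper bound in (2.8). For the lower bound, note that $D_k-V\ge-\mathbb E\log(e^{-\ell}+C\tau_0)$, and that for $y,z>0$,

$$\log(z+y)\le\log\max(z,\tfrac14)+\log(1+4y)\le z-1-\tfrac13(\sqrt z-1)^2+4\log(1+y).$$

Taking $z=e^{-\ell}$ yields

$$b_{n,k}\ge\int_{f=0}f_k+\frac13\int_{f>0}(\sqrt{f_k}-\sqrt f)^2-CU_{n,k}\ge\frac13d_k^2-CU_{n,k}.$$

**Analysis of the fluctuation.** Let $p=\log n$, $S_j(x)=\sum_{i\le j}K(x,X_i)$ and

$$T=-nR_{n,k}=\sum_{i\le n}\log\frac{S_n(X_i)}{nf(X_i)}.$$

Let $T^{(i)}$ be the same expression with $X_i$ deleted from both sums and the divisor $n$ unchanged. Then $T-T^{(n)}-1=\xi(X_n)$, where $\xi=I_1+I_2$ and

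$$I_1(y)=\log\frac{m(y)+S_{n-1}(y)}{nf(y)},\qquad I_2(y)=\sum_{i<n}\log\Big(1+\frac{K(X_i,y)}{S_{n-1}(X_i)}\Big)-1.$$

The $i$th Doob martingale difference of $T$ equals that of $T-T^{(i)}-1$. By symmetry and conditional Jensen, its $L^p$ norm is at most $2\|\xi(X_n)\|_p$, and its conditional variance has $L^{p/2}$ norm at most $\big\||\xi|_f\big\|_p^2$. As $n^{1/p}=e$, (2.6) gives

$$\|T-\mathbb ET\|_p\le C\sqrt{pn}\,\big\||\xi|_f\big\|_p+Cp\,\|\xi(X_n)\|_p. \tag{2.14}$$

Put $a=m+nf_k$ and $\rho=m/a=\tau/(1+\tau)$, so that $\mathbb E\rho\le V$. Fix $x$, and let $Q=(m(x)+S')/a(x)$, where $S'$ is a sum of $n-1$ or $n-2$ independent copies of $K(x,X)$. Then $Q\ge\rho$, $|\mathbb EQ-1|\le2\rho$ and $\mathrm{Var}\,Q\le\rho$, and the random summands of $Q$ lie in $[0,\rho]$. By (2.6), $\zeta=|Q-1|/\sqrt\rho$ satisfies $\|\zeta\|_q\le Cq$ for $q\ge2$. If $Q<1/2$, then $4\zeta^2\ge1/\rho\ge1/Q$. Hence

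$$Q^{-1}\le2+4\zeta^2,\qquad\Gamma:=\frac{|\log Q|+|Q^{-1}-1|}{\sqrt\rho}+Q^{-2}\le C(1+\zeta)^4,\qquad\|\Gamma\|_q\le Cq^4. \tag{2.15}$$

**Analysis of $I_1$.** We have $I_1=\log Q+\log(1+\tau)-\ell$, with $|\log Q|\le\Gamma\sqrt\rho$. Further,

$$\log(1+\tau)\le\log(2n)+\log^-f_k,\qquad \ell^2\le C(1+\ell^+)\eta.$$

Truncating at $Cp$ and using the exponential tails gives $\mathbb E\log^2(1+\tau)\le CpV+1/n$ and $\mathbb E\ell^2\le CpD_k+1/n$. By Minkowski's inequality, $\big\||\log Q|_f\big\|_p^2\le Cp^8\,\mathbb E\rho$. Therefore

$$\big\||I_1|_f\big\|_p\le Cp^4\sqrt\varepsilon,\qquad\|I_1(X_n)\|_p\le Cp^4.$$

**Analysis of $I_2$.** Applying (2.10) to the counting measure of $X_1,\dots,X_{n-1}$ shows that $|I_2|\le C$. For a function $0\le w\le1$, set

$$v_i(y)=\frac{K(X_i,y)}{a(X_i)},\qquad G_w=\sum_{i<n}w(X_i)v_i.$$

Given $X_i$, the variable $Q_i=S_{n-1}(X_i)/a(X_i)$ has the form considered in (2.15). Let $\Gamma_i$ correspond to it. Since $v_i\le\rho(X_i)$,

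$$|\log(1+v_i/Q_i)-v_i|\le v_i|Q_i^{-1}-1|+v_i^2Q_i^{-2}\le\Gamma_i\sqrt{\rho(X_i)}\,v_i.$$

Thus $|I_2|\le|G_1-1|+(\max_i\Gamma_i)G_{\sqrt\rho}$, and $\|\max_i\Gamma_i\|_{2p}\le Cp^4$. Next, $|v_i|_f^2\le(mf_k/a^2)(X_i)\le\rho(X_i)/n$. So (2.6) in $L^2(f\,dx)$ gives

$$\big\||G_w-\mathbb EG_w|_f\big\|_{2p}\le Cp\sqrt\varepsilon.$$

To bound the means, write $K^*\chi(y)=\int K(x,y)\chi(x)\,dx$. Then $K^*1=1$ and $|K^*\chi|_f^2\le\int\chi^2f_k$. Also $\mathbb EG_w=K^*(wg)$, where $g=(1-1/n)(1-\rho)f/f_k$.

Let $A=\{\ell>1\}$, so that $\int_Af_k\le\int_Af\le C\,\mathbb E\eta\le CD_k$. By (2.10) with $\nu=f\,dx$, the function $K^*(g1_A)$ is bounded by $C$. Hence $|K^*(g1_A)|_f^2\le C\int_Agf_k\le CD_k$. Off $A$ we have $f\le ef_k$, so

$$\int_{A^c}\rho g^2f_k\le eV,\qquad\int(g1_{A^c}-1)^2f_k\le\int_Af_k+Cd_k^2+C\,\mathbb E(\rho+1/n)^2\le C\varepsilon.$$

It follows that $|\mathbb EG_{\sqrt\rho}|_f+|\mathbb EG_1-1|_f\le C\sqrt\varepsilon$. By the Cauchy–Schwarz inequality, $\big\||I_2|_f\big\|_p\le Cp^5\sqrt\varepsilon$. Substituting in (2.14), and using $n\varepsilon\ge1/2$ and (2.12), proves (2.9).

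**The equivalence.** For $0<\gamma<2\delta/(2\delta+1)$, Hölder's inequality gives

$$\mathbb E(\sqrt Xf(X))^{-\gamma}\le\big(\mathbb E(1+X)^\delta\big)^{1-\gamma}\Big(\int_0^\infty x^{-1/2}(1+x)^{-\delta(1-\gamma)/\gamma}dx\Big)^\gamma<\infty. \tag{2.16}$$

Since $\log(1+z)\le z^\gamma/\gamma$, we get $U_{n,k_n}=O(n^{-c})$. By (2.9) and Markov's inequality,

$$P\Big(|R_{n,k}-b_{n,k}|>C(\log n)^6\sqrt{(D_k+U_{n,k})/n}\Big)\le n^{-4}. \tag{2.17}$$

Each of statements 2–4 implies $R_{n,k_n}=O_P(n^{-1/2})$. As $D_k\le C$, (2.17) shows that each of the four statements implies $b_{n,k_n}=O(n^{-1/3})$. Then (2.8) and (2.7) give $D_{k_n}=O(n^{-c})$. By (2.9), (2.17) and the Borel–Cantelli lemma, $\sqrt n(R_{n,k_n}-b_{n,k_n})\to0$ both almost surely and in mean square. The equivalence now follows from the central limit theorem for $H_n^*$. □

To apply Theorem 2.1 we need the order of $d_k$. The next theorem is a Hellinger counterpart of the direct and inverse theorems for the linear Szász–Kantorovich operator (Ditzian and Totik 1987, Chapter 9). The idea of combining non-negativity with a maximal function comes from Han *et al.* (2020), and the final iteration from Berens and Lorentz (1972).

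**Theorem 2.2.** *Suppose that*

- $f$ *is any density on $(0,\infty)$,*
- $k_n\to\infty$ *and* $k_{n+1}/k_n\to1$.

*Then $d_k\le C\omega(\sqrt f,k^{-1/2})$ for $k\ge k_0$, where $C$ and $k_0$ are absolute constants, and $\liminf_{k\to\infty}kd_k>0$. For $0<s<2$, we have $d_{k_n}^2=O(k_n^{-s})$ if and only if $\omega(\sqrt f,t)=O(t^s)$. Consequently*

$$\liminf_{n\to\infty}\frac{\log(1/d_{k_n}^2)}{\log k_n}=s_f.$$

*Proof.* For $\phi\in L^2(0,\infty)$, let $\mathcal K(t)=\inf_\psi\{\|\phi-\psi\|+t\|x\psi''\|\}$, the infimum being over $\psi$ with locally absolutely continuous derivative. Theorem 2.1.1 of Ditzian and Totik (1987) states that

$$\mathcal K(t^2)\asymp\omega(\phi,t),\qquad0<t\le t_0, \tag{2.18}$$

with absolute constants. Take $\phi=\sqrt f$. We shall show that, for $0<t\le1$,

$$d_k\le C\mathcal K(1/k),\qquad\mathcal K(t/k)\le d_k+Ct\sqrt{\log(e/t)}\,\mathcal K(1/k). \tag{2.19}$$

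Replacing $X$ by $kX$ reduces both claims to $k=1$.

Fix $\psi$ with $E_0=\|\phi-\psi\|+\|x\psi''\|<\infty$. Then $\psi'(x)=-\int_x^\infty\psi''$, and Hardy's inequality gives $\|\psi'\|\le2\|x\psi''\|$. Let $M_0$ and $M_2$ be the uncentred Hardy–Littlewood maximal functions of $\phi-\psi$ and $x\psi''$. Put $G=M_0+M_2+|\psi'|$ on $[1,\infty)$ and $G=\|\psi'\|$ on $(0,1)$. Then $\|G\|\le CE_0$. Since $|y-z|/z\le|y-x|/x$ for $z$ between $x$ and $y$,

$$|\psi(y)-\psi(x)-\psi'(x)(y-x)|\le(y-x)^2M_2(x)/x. \tag{2.20}$$

For fixed $x$, let $N$ be Poisson with mean $x$, and let $Y$ be uniform on $[N,N+1)$ given $N$. Then $w(x):=\sqrt{f_1(x)}=\|\phi(Y)\|_2$. Define

$$a=\psi'(x)1_{\{x\ge1\}},\qquad\Lambda=\psi(x)+a(N-x),\qquad\lambda=\|\Lambda\|_2=\sqrt{\psi(x)^2+xa^2},\qquad\Delta=\phi(Y)-\Lambda.$$

We claim that

$$|\Delta|\le|(\phi-\psi)(Y)|+CG(x)\Big(1+\frac{(N-x)^2}{1+x}\Big),\qquad xa^2\le36\lambda G(x). \tag{2.21}$$

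The first bound follows from (2.20) if $x\ge1$, and from $|\psi(Y)-\psi(x)|\le|Y-x|^{1/2}\|\psi'\|$ if $x<1$.

The second is immediate if $a=0$ or $\lambda\le M_0(x)$. Otherwise, average (2.20) over an interval of length $u\le x$ adjacent to $x$, on the side where $a(y-x)\le0$. Since $\phi\ge0$, this gives $|a|u/2\le2\lambda+u^2M_2(x)/x$. Consider $u=6\lambda/|a|$. If $u\le x$, we obtain $xa^2\le36\lambda M_2(x)$. If $u>x$, then $xa^2\le6\lambda|a|$. This proves (2.21).

**The direct estimate.** We have $|w-\lambda|\le\|\Delta\|_2$ and $0\le\lambda-|\psi|\le36G$. Hence

$$|w-\phi|\le\|(\phi-\psi)(Y)\|_2+CG+|\phi-\psi|.$$

As a function of $x$, the first term on the right has norm $\|\phi-\psi\|$. So $d_1\le CE_0$, which gives the first part of (2.19).

**The inverse estimate.** Let $A_1=(N-x)/x$, $A_2=A_1^2-N/x^2$ and $W=1+xA_1^2$. Then

$$f_1'=\mathbb E[\phi(Y)^2A_1],\qquad f_1''=\mathbb E[\phi(Y)^2A_2],\qquad x|w''|\le\frac{x|f_1''|}w+\frac{x(f_1')^2}{w^3}.$$

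Also $x|A_2|\le CW$, because $N/x\le2+4xA_1^2$ for integer $N$.

Suppose first that $\|\Delta\|_2\le w/2$, so that $\lambda\asymp w$. Write $\phi(Y)^2=\Lambda^2+\Xi$, where $\Xi=\Delta(\phi(Y)+\Lambda)$. Then $\mathbb E|\Xi|\le Cw^2$ and $\mathbb E[|\Xi|W]\le Cw\|\Delta W\|_2$. The Poisson moments give $\mathbb E[\Lambda^2A_1]=2a\psi+a^2$ and $\mathbb E[\Lambda^2A_2]=2a^2$. Using $|a|\le\lambda$ and the Cauchy–Schwarz inequality,

$$x|f_1''|\le2xa^2+Cw\|\Delta W\|_2,\qquad x(f_1')^2\le Cw^2xa^2+Cw^3\|\Delta W\|_2.$$

By (2.21), $x|w''|\le C(G+\|\Delta W\|_2)$.

Suppose next that $\|\Delta\|_2>w/2$, so that $\lambda\le3\|\Delta\|_2$. By the Cauchy–Schwarz inequality,

$$x|w''|\le C\|\phi(Y)W\|_2\le C\|\Delta W\|_2+C\|\Lambda W\|_2\le C\|\Delta W\|_2+C\sqrt{1+1/x}\,\|\Delta\|_2.$$

Here and below we use that each moment of $(N-x)/\sqrt x$ is bounded for $x\ge1$, and that each moment of $N$ is $O(x)$ for $x<1$. In both cases (2.21) yields

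$$(xw'')^2\le C\,\mathbb E\big[(\phi-\psi)(Y)^2(W^2+1/x)\big]+C(1+1/x)G^2.$$

For $0<u\le1$,

$$\sup_j\int_u^\infty\pi_j(x)\Big(1+\frac{(j-x)^4}{x^2}+\frac1x\Big)dx\le C\log(e/u).$$

This is direct for $j\le1$. For $j\ge2$ it follows from $\pi_j/x=\pi_{j-1}/j$, $\pi_j/x^2=\pi_{j-2}/(j(j-1))$ and the fourth moment of a gamma law. As $G$ is constant on $(0,1)$, we conclude that

$$\|xw''\|_{L^2(u,\infty)}\le CE_0\sqrt{\log(e/u)}.$$

By Hardy's inequality the same bound holds for $\|w'\|_{L^2(u,\infty)}$. Using $w(\cdot+t)$ in the definition of $\mathcal K(t)$,

$$\mathcal K(t)\le d_1+\int_0^t\|w'\|_{L^2(u,\infty)}\,du+t\|xw''\|_{L^2(t,\infty)}\le d_1+CE_0\,t\sqrt{\log(e/t)}.$$

This proves (2.19).

Now suppose that $d_{k_n}^2=O(k_n^{-s})$ with $0<s<2$. Choose $q\ge2$ so that the factor $Ct\sqrt{\log(e/t)}$ in (2.19) is at most $t^{s/2}/2$ for $t\le1/q$. Take a subsequence of $(k_n)$ whose successive ratios lie in $[q,2q]$. For successive terms $k<k'$, the function $z(k)=k^{s/2}\mathcal K(1/k)$ satisfies $z(k')\le C+z(k)/2$. It is therefore bounded along the subsequence. Monotonicity of $\mathcal K$ and (2.18) give $\omega(\phi,t)=O(t^s)$.

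**Saturation.** For fixed $u>0$, we have $\int e^{-ux}f_k=\mathbb E(1+u/k)^{-\lfloor kX\rfloor-1}$. Expanding in $1/k$, with $\{\cdot\}$ denoting the fractional part,

$$k\int e^{-ux}(f_k-f)=\mathbb E\Big[e^{-uX}\Big(\frac{u^2X}2-u(1-\{kX\})\Big)\Big]+o(1)\longrightarrow\frac u2\,\mathbb E[e^{-uX}(uX-1)].$$

The limit holds because $\int\{kx\}\chi(x)\,dx\to\frac12\int\chi$ for integrable $\chi$. It is negative for small $u$. Since $\int|f_k-f|\le2d_k$, we get $\liminf kd_k>0$. □

We can now identify the admissible smoothing parameters. For a data-based choice, define

$$\mathrm{df}(k)=\sum_{i=1}^n\frac{K(X_i,X_i)}{\sum_{j=1}^nK(X_i,X_j)}.$$

Let $\hat k$ be the largest positive integer $k\le n$ with $\mathrm{df}(k)\le\sqrt n/(\log n)^3$, and let $\hat k=1$ if there is none.

**Theorem 2.3.** *Suppose that*

- *the two moment conditions of Theorem 2.1 hold,*
- $k_n\sim cn^h$ *for some $c>0$ and $0<h<2$.*

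*Put $\bar\gamma=\min(\gamma_f,1)$, $\kappa=\min\{hs_f,\bar\gamma(1-h/2)\}$ and $h_0=2\bar\gamma/(2s_f+\bar\gamma)$. Then the following hold.*

*(a) Almost surely, $\limsup_n\log|R_{n,k_n}|/\log n\le-\kappa$, with equality if $h\ne h_0$.*

*(b) The estimator $\hat H_{n,k_n}$ satisfies (1.2) if*

$$\frac1{2s_f}<h<2-\frac1{\bar\gamma}. \tag{2.22}$$

*If either inequality is strictly reversed and $h\ne h_0$, then $\sqrt n(\hat H_{n,k_n}-H_f)$ is not bounded in probability.*

*(c) If the interval (2.22) is non-empty, then it contains $h_0$, and $\hat H_{n,\hat k}$ satisfies (1.2).*

*Proof.* For a sequence $z_n$, write $\mathrm{ord}(z)=\liminf_n\log(1/|z_n|)/\log n$. By Theorem 2.2 and (2.7), $\mathrm{ord}(d^2)=\mathrm{ord}(D)=hs_f$.

By (2.16), $\bar\gamma>0$, and $U(t)=O(t^\gamma)$ for $0<\gamma<\bar\gamma$. Conversely, for $t\le1$,

$$U(t)\ge tU(1),\qquad U(t)\ge(\log2)\,P(\sqrt Xf(X)\le t).$$

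So $U(t)=O(t^\gamma)$ forces $\gamma\le\bar\gamma$. As $U$ is monotone, $\mathrm{ord}(U)=\bar\gamma(1-h/2)<1$.

Dropping subscripts, (2.8) gives

$$|b|\le C(D+U+1/n),\qquad d^2\le C(|b|+U),\qquad U\le C(|b|+D+1/n).$$

Hence $\mathrm{ord}(b)\ge\kappa$. Equality holds if $\mathrm{ord}(D)\ne\mathrm{ord}(U)$, that is, if $h\ne h_0$. By (2.17), $\mathrm{ord}(R-b)\ge(1+\kappa)/2>\kappa$ almost surely. This proves (a).

Condition (2.22) says that $\kappa>1/2$. If $\kappa<1/2$ and $h\ne h_0$, take a non-random subsequence along which $|b|=n^{-\kappa+o(1)}$. Along it, $\sqrt n|R|\to\infty$ almost surely. This proves (b).

For (c), the first assertion holds because $h_0$ maximizes $\kappa$. In the notation of the proof of Theorem 2.1, $\mathrm{df}(k)=\sum_i\rho(X_i)/Q_i$, where now $Q_i=S_n(X_i)/a(X_i)$. By Markov's inequality, each corresponding $\zeta_i$ is at most $Cp$ with probability at least $1-n^{-4}$. In that case $c/p\le1/Q_i\le Cp^2$, by (2.15). Bernstein's inequality gives $|\sum_i\rho(X_i)-n\mathbb E\rho|\le n\mathbb E\rho/2+Cp$ with the same probability. Thus, almost surely, for all large $n$ and all integers $k\le n$,

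$$c\,n\mathbb E\rho/p-C\le\mathrm{df}(k)\le Cp^2(n\mathbb E\rho+p).$$

Moreover $\log(1+\tau)\le\rho\{1+\log(1+\tau)\}$. Truncation at $Cp$ therefore gives $\mathbb E\rho\le V\le Cp\,\mathbb E\rho+1/n$.

Choose $h$ satisfying (2.22). At $k=\lceil n^h\rceil$ we have $V=O(n^{-1/2-c})$, so $\hat k\ge n^h$ eventually. Theorem 2.2 and (2.7) then give $D_{\hat k}=O(n^{-1/2-c})$. The definition of $\hat k$ gives $V=O(n^{-1/2}/p)$ at $k=\hat k$. Now apply (2.12), (2.8) and (2.17), the last with a union bound over $k\le n$. □

Since $\mathbb E(\sqrt Xf(X))^{-1}=\int_{f>0}x^{-1/2}dx$, every density that is positive on a half-line has $\gamma_f\le1$. When $\gamma_f>1$, the range (2.22) can be enlarged by a generalized jackknife (Schucany *et al.* 1971). Arrange $X_1,\dots,X_n$ on a circle. Let $\bar H_j$ be the average of the estimator (2.2), with the same $k$, over the $n$ blocks of $j$ consecutive observations. For a fixed integer $r\ge1$ and large $n$, put $n_i=\lfloor n/i\rfloor$ and

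$$\hat H^{(r)}_{n,k}=\sum_{i=1}^rw_i\bar H_{n_i},\qquad w_i=\prod_{j\le r,\ j\ne i}\frac{n_i}{n_i-n_j}. \tag{2.23}$$

Thus $\hat H^{(1)}_{n,k}=\hat H_{n,k}$. The weights are bounded. By Lagrange interpolation, $\sum w_i=1$ and $\sum w_in_i^{-j}=0$ for $1\le j<r$.

The next theorem shows that the resulting threshold cannot be improved by any estimator. Its lower bound uses moment matching, as in Lepski *et al.* (1999) and Han *et al.* (2020).

**Theorem 2.4.** *Let $0<s\le2$ and $\gamma,\delta>0$. Let $\mathcal F$ consist of the densities such that*

- $\mathbb E[X^\delta]\le B$ *and* $\mathbb E[f(X)^\delta]\le B$,
- $\omega(\sqrt f,t)\le Bt^s$ *for* $0<t\le1$,
- $\mathbb E(\sqrt Xf(X))^{-\gamma}\le B$.

*Put $\theta=\{1/(2s)+1/\gamma\}^{-1}$.*

*(a) Let $\theta>1/2$, $r\ge\gamma$, and $k_n\sim cn^h$ with $1/(2s)<h<2-1/\gamma$. Then $\hat H^{(r)}_{n,k_n}$ satisfies (1.2) for every $f\in\mathcal F$, and*

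$$\sup_{f\in\mathcal F}n\,\mathbb E\big(\hat H^{(r)}_{n,k_n}-H_n^*\big)^2\to0.$$

*(b) Let $\theta<1/2$ and $\delta\le\gamma/2$, and let $B$ be sufficiently large. Then, for every $\epsilon>0$ and every sequence of estimators $\tilde H_n$,*

$$\liminf_{n\to\infty}\sup_{f\in\mathcal F}P\big(|\tilde H_n-H_f|>n^{-\theta-\epsilon}\big)\ge\tfrac12.$$

*Proof.* **The upper bound.** Each observation occurs in equally many blocks. So $\hat H^{(r)}_{n,k}-H_n^*$ is a combination of block remainders whose coefficients have bounded absolute sum. Uniformly on $\mathcal F$, Theorem 2.2 and (2.7) give $D_{k_n}=O(n^{-1/2-c})$, and we have $U_{n_i,k_n}=O(n^{-c})$. By (2.9), the centred remainder is $O(n^{-1/2-c})$ in $L^{\log n_r}$, and hence almost surely. It remains to bound the bias $D_k-\mathbb E\sum_iw_i\beta_{n_i}(X)$.

Fix $x$ with $\tau(x)\le1$. Let $L=m(x)/f_k(x)\ge1$ and $j\in\{n_1,\dots,n_r\}$, so that $L/j\le2r\tau$. Then $\beta_j(x)=\mathbb E\log Z$, where

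$$Z-1=\frac1j\Big(L-1+\sum_{i=2}^j\xi_i\Big),\qquad\xi_i=\frac{K(x,X_i)}{f_k(x)}-1.$$

The $\xi_i$ are centred, and $\mathbb E|\xi_i|^q\le L^{q-1}$ for $q\ge2$. In the expansion of $j^q\,\mathbb E(Z-1)^q$, a non-zero term has $l\le q/2$ distinct indices. Such terms contribute $(j-1)\cdots(j-l)$ times a quantity that is $O(L^{q-l})$ and free of $j$. Therefore

$$\mathbb E(Z-1)^q=\sum_{q/2\le i\le q}c_{q,i}(x)(L/j)^i,$$

with bounded coefficients that do not depend on $j$.

In particular $P(Z<1/2)\le C(L/j)^2$. Since $Z\ge L/j$, this gives $\mathbb EZ^{-2}\le C$. The Taylor polynomial of $\log Z$ of degree $2r-1$ about $1$ has error at most $(Z-1)^{2r}(1+1/Z)$. By the Cauchy–Schwarz inequality, this error has mean $O(\tau^r)$. The weights remove the powers $j^{-1},\dots,j^{-(r-1)}$, so $|\sum_iw_i\beta_{n_i}|\le C\tau^r$.

Using (2.13) when $\tau>1$, and arguing as in (2.11), we obtain in all cases

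$$\Big|\sum_iw_i\beta_{n_i}\Big|\le C\log(1+\tau^r)\le C\log(1+\tau_0^r)+C\eta\le C\tau_0^\gamma+C\eta.$$

The absolute bias is thus at most $CD_{k_n}+C(\sqrt{k_n}/n)^\gamma=O(n^{-1/2-c})$. This proves (a).

**The lower bound.** Put

$$\mu=n^{-\theta(1+\epsilon)},\qquad N=\lceil\mu^{1-1/\theta}\rceil,\qquad v=\mu^{1-1/\gamma},\qquad A=5\max(1,v^2),\qquad W=v\sqrt A.$$

Then $N\to\infty$ and $W\le A$. Fix a density $g_0$ supported in $[0,3]$ and equal to a constant $c_0>0$ on $[1,2]$. If $\gamma\le1$, choose it with $\sqrt{g_0}$ smooth on $\mathbb R$. If $\gamma>1$, let it be uniform on $[0,3]$. Fix a non-zero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|\le1/2$. For $z\in[-1,1]^N$, define

$$g_z(y)=g_0(y)\Big\{1+\sum_{j=1}^Nz_j\chi\big(N(y-1)-j+1\big)\Big\},\qquad f^z(x)=(1-\mu)g_0(x-1)+\frac\mu Wg_z\Big(\frac{x-A}W\Big).$$

The two components have disjoint supports, contained in $[1,4]$ and $[A,4A]$.

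We check that $f^z\in\mathcal F$ for a fixed large $B$. The densities are uniformly bounded, because $\mu/W\le\mu^{1/\gamma}$. Also $\mu A^\delta\le C$, because $\delta\le\gamma/2$. On the second component, $\sqrt xf^z\asymp\mu^{1/\gamma}g_z$. Its contribution to the negative moment is therefore at most $C\int_{g_z>0}g_z^{1-\gamma}\le C$, and that of the first component is bounded as well.

For the smoothness, let $\psi=\sqrt{f^z}-\sqrt{f^0}$. Then $\|\psi\|\le C\sqrt\mu$ and $\|x\psi''\|\le C\sqrt\mu\,(N/v)^2\le C\mu^{1/2-1/s}$. By (2.18) and the trivial bound $\omega(\psi,t)\le C\|\psi\|$,

$$\omega(\psi,t)\le C\sqrt\mu\,\min(1,t^2\mu^{-1/s})\le Ct^s.$$

If $\gamma\le1$, then $\|x(\sqrt{f^0})''\|\le C$, so $\omega(\sqrt{f^0},t)\le Ct^2$. If $\gamma>1$, then $\theta<1/2$ forces $s<1/2$. In that case $\sqrt{f^0}$ is a bounded step function with four jumps in $[1,20]$, so $\omega(\sqrt{f^0},t)\le Ct^{1/2}$. Hence $f^z\in\mathcal F$.

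Each of the $N$ perturbed cells has probability $q=c_0\mu/N\le n^{-1-\epsilon}$, whatever $z$ is. Moreover

$$H_{f^z}=H_{f^0}-q\sum_j\Phi(z_j),\qquad\Phi(u)=\int_0^1(1+u\chi)\log(1+u\chi).$$

All Taylor coefficients of $\Phi$ of positive even order are positive, so $\Phi$ is not a polynomial. Fix an integer $M>1/\epsilon$. By the Hahn–Banach theorem, some signed measure on $[-1,1]$ annihilates the polynomials of degree at most $M$ but not $\Phi$. Its normalized positive and negative parts $\nu_0,\nu_1$ have the same first $M$ moments, and $\int\Phi\,d\nu_0\ne\int\Phi\,d\nu_1$.

Draw the $z_j$ independently from $\nu_i$. The likelihood is a polynomial in $z_j$ whose degree is at most the number of observations in cell $j$. So the two mixture densities agree unless some cell contains more than $M$ observations. That event has probability at most $N(nq)^{M+1}\le n^{1-\epsilon M}\to0$. The mixtures therefore merge in total variation.

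Under the $i$th prior, $H_{f^z}=H_{f^0}-c_0\mu\int\Phi\,d\nu_i+o_P(\mu)$, and $n^{-\theta-\epsilon}=o(\mu)$. If (b) failed, choosing the nearer of these two values would give, along a subsequence, a test with both error probabilities bounded by a constant less than $1/2$. This is impossible. □

**Remark 2.1.** The proof of Theorem 2.1 of Chaubey and Vu (2020) applies an expansion for the mean of $\hat f_n^{Pois}$, their (2.15), to the random estimator itself. Its hypotheses are also incompatible if $\int f''/f$ is a Lebesgue integral. Indeed, $\mathbb E[X^{-2}]<\infty$ and their Hölder condition on $f'$ force $f(0)=f'(0)=0$. Then $f(x)\le x\int_0^x(f''/f)^+f$, and Gronwall's inequality gives $f\equiv0$.

**Remark 2.2.** Theorem 2.3 does not decide the end points of (2.22), or the exponent $h_0$ when that interval is empty. The criterion of Theorem 2.1 still applies in those cases. Theorem 2.4 leaves $\theta=1/2$ open. The rule $\hat k$ is justified only asymptotically.

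## 3 Comparison of Estimators: An Asymptotic Study

### 3.1 Entropy estimators

#### 3.1.1 The weighted nearest neighbour estimator (Berrett *et al.* 2019)

In one dimension, Theorem 1 of that paper gives $n\mathbb E(\hat H_n-H_n^*)^2\to0$, uniformly over a class of bounded densities with $\mathbb E|X|^\alpha<\infty$ for some $\alpha>1$. By the nesting of their classes, these densities satisfy, for some $\beta\in(1/2,1]$,

$$|f(x')-f(x)|\le a(f(x))f(x)|x'-x|^\beta\quad\text{when }f(x)>0,\ |x'-x|\le\{8a(f(x))\}^{-1/\beta}. \tag{3.1}$$

Here $a\ge1$ is decreasing, and $a(z)=o(z^{-\epsilon})$ as $z\to0$ for every $\epsilon>0$.

Theorem 2.3 gives the almost sure representation for each such density on the half-line. Let $Y=\log(1+X)$ have density $g$. Since $-\log f(X)=-\log g(Y)+Y$, the estimator

$$\hat H_{n,\hat k}(Y_1,\dots,Y_n)+\frac1n\sum_{i=1}^nY_i \tag{3.2}$$

has the same remainder as the estimator of $H_g$. The density $g$ satisfies the moment conditions of Theorem 2.1, because $g(Y)\le C(1+X)$. As $Y$ has all moments, (2.16) gives $\gamma_g\ge1$. It remains to check that $s_g>1/2$.

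We may assume $\alpha\le2\beta$. Fix $\epsilon\in(0,1)$. For small $u$, call $y$ *good* if $e^y\le u^{\epsilon-1}$ and $f(e^y-1)\ge u^3$. Then $P(Y\text{ is not good})\le Cu^{\alpha(1-\epsilon)}$. If $y$ is good and $|y'-y|\le u^{1-\epsilon/2}$, then (3.1) gives

$$\big(\sqrt{g(y')}-\sqrt{g(y)}\big)^2\le Ca(u^3)^2(u^{1-\epsilon/2}e^y)^{2\beta}g(y)\le Cu^{\alpha(1-\epsilon)}e^{\alpha y}g(y).$$

Apply this to the pair $y,\ y\pm u\sqrt y$ when either point is good, centring the estimate at the good point. Otherwise bound the square by the sum of the two values of $g$. The maps $y\mapsto y\pm u\sqrt y$ have derivative at least $1/2$ for $y\ge u^2$. Integration therefore gives $\omega(\sqrt g,u)^2=O(u^{\alpha(1-\epsilon)})$. Hence $s_g\ge\alpha/2>1/2$, and (3.2) satisfies (1.2).

#### 3.1.2 Other nearest neighbour and spacing estimators

Berrett and Samworth (2023) allow zeros and isolated jumps. They require $f$ to be bounded and locally Hölder around almost every point of its support, with $\mathbb E[f(X)^{-\lambda}]<\infty$ for some $\lambda>1/2$. Their conditions and ours are not nested. A piecewise smooth density with an interior jump and an exponential tail can satisfy theirs while lying on our boundary $\theta=1/2$. Examples in the other direction are given below.

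Delattre and Fournier (2017) proved a central limit theorem for the first nearest neighbour estimator, whose variance exceeds the efficiency bound. El Haje Hussein and Golubev (2009) proved asymptotic normality of spacing estimators under sufficient conditions that permit heavy tails.

#### 3.1.3 Minimax estimators

The curve $1/(2s)+1/\gamma=2$ links counterparts of two known thresholds. At $\gamma=1$ it gives smoothness $1/2$ for $\sqrt f$, which corresponds to the Lipschitz threshold for $f$ in Han *et al.* (2020). As $\gamma\to\infty$ it gives $1/4$, the threshold for densities bounded away from zero (Birgé and Massart 1995; Laurent 1996).

### 3.2 Results for selected densities

| Density | $s_f$ | $\gamma_f$ | Range (2.22) |
|---|---|---|---|
| Exponential | $2$ | $1$ | $1/4<h<1$ |
| Gamma or Weibull, shape $\nu\ne1$ | $\min(\nu,2)$ | $1$ | $1/(2\min(\nu,2))<h<1$ |
| Lomax, $\alpha(1+x)^{-\alpha-1}$ | $2$ | $2\alpha/(2\alpha+1)$ | $1/4<h<1-1/(2\alpha)$ |
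| Uniform(0,1) | $1/2$ | $2$ | empty |

Table 1: Indices and admissible exponents for $\hat H_{n,k}$.

The values of $\gamma_f$ follow by direct integration. In the first and third rows, $x(\sqrt f)''\in L^2$. In the second row, splitting (2.4) at $x=4u^2$ bounds the integral by $C\{u^{2\nu}+u^4\log(1/u)\}$. When $\nu<2$, the substitution $x=u^2y$ gives the lower bound $cu^{2\nu}$. In the last row, the jump makes the integral of exact order $u$.

**Remark 3.1.** *Neither a bounded density nor a finite mean is needed.*

The range is non-empty for Gamma and Weibull shapes $\nu>1/2$, and for Lomax indices $\alpha>2/3$. The cases $\nu<1$ and $\alpha\le1$ lie outside the efficiency theorems of Berrett *et al.* (2019) and Berrett and Samworth (2023). The estimator (3.2) covers every Lomax index $\alpha>0$, because $Y$ is then exponential.

**Remark 3.2.** *For the standard exponential density and $1\le k_n\le n^{2-\epsilon}$, (1.2) holds if and only if $k_n/n^{1/4}\to\infty$ and $k_n\log n/n\to0$.*

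Here $f_k$ is exponential with rate $k(1-e^{-1/k})$, so $D_k\asymp d_k^2\asymp k^{-2}$. Splitting the integral $U(t)$ at $x=\log(1/t)$ gives $U_{n,k_n}\asymp\sqrt{k_n\log n}/n$. Sufficiency now follows from Theorem 2.1. Conversely, let $b_{n,k_n}=o(n^{-1/2})$. By (2.8), each of $k_n^{-2}$ and $U_{n,k_n}$ is at most a constant times the other, plus $o(n^{-1/2})$. The smaller of the two is always $O(n^{-4/5}\log n)$, so both are $o(n^{-1/2})$.

**Remark 3.3.** *The theory accounts for the poor performance observed at the uniform density.*

The simulations of Chaubey and Vu (2020) use $h=2/5$. Theorem 2.3 gives $\kappa=4/5$ for their exponential, Gamma and Weibull examples, but $\kappa=1/5$ for the uniform. Their reported biases for the uniform, $0.12859$ at $n=640$ and $0.11770$ at $n=1000$, correspond to an exponent of about $0.20$.

By Theorem 2.4, $\hat H^{(2)}_{n,k_n}$ with $1<h<3/2$ satisfies (1.2) for the uniform density. The same holds for every density on $[0,1]$ that has bounded variation and is bounded away from zero, even if its jumps are dense, since then $\omega(\sqrt f,t)=O(t^{1/2})$ and $\gamma_f=2$.
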